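# On Beating Chance with Architecture & Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide network that fits its training data usually predicts better than a coin. Is that a fact about natural data, or could it be a theorem about all data?

*Solo con los dos.*

This paper shows that architecture alone gives no such guarantee. On noiseless, linearly separable, iid data, the average solution of an infinitely wide relu network can have 59% test error, and the majority vote of all solutions can have test error near 100%. Margin is no remedy: training to any prescribed positive margin can also give test error near 100%. But architecture and gradient descent together do give a guarantee. Draw a function from the neural network–Gaussian process (NNGP) prior, and move it to the nearest point of the closed solution orthant. For every kernel, every data distribution and every sample size $n$, the expected test error is at most $1/2$. For relu networks the inequality is strict unless the labels are coin flips. Moreover, the probability of test error at least $1/2+\Delta$ is at most $(1-2\Delta)^n$, which is optimal to within a factor of two.

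## 1 Introduction

Bernstein & Yue (2021) separate two sources of generalisation. To measure the bias of architecture, they average test error over all infinitely wide networks that fit the training set, and find the result to be better than chance. To measure the bias of gradient descent, they move out along a *label ray* in function space, and find that margin improves on this average.

Both findings concern MNIST. This paper asks whether the data mattered: *is beating chance automatic?* One might well think so. A kernel is positive semidefinite, so on average one iid example nudges the prediction at another in the right direction. And the solutions form a convex set under a Gaussian measure, which rules out the tailor-made priors usually used to defeat Bayesian learners.

The answer turns out to depend on which solution is returned. For an infinitely wide relu network of any depth, the supremum of the expected test error over data distributions and sample sizes is as follows:

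| Rule | Worst case error |
|---|---|
| average over solutions | at least 0.592 |
| majority vote of solutions | 1 |
| label ray, at any margin $\alpha>0$ | 1 |
| nearest solution to initialisation, at any margin $\alpha>0$ | 1 |
| nearest solution to initialisation, at margin zero | exactly 1/2 |

The technical contributions are arranged as follows:

Section 3 &nbsp; *Worst Case Bias of Architecture.* The average solution can be worse than chance (Theorem 1). The cause is entropy: a harmful weight grows because it makes room for many other weights.

Section 4 &nbsp; *Testing the Label Ray.* Two nearby inputs with opposite labels defeat any prescribed positive margin (Theorem 2).

Section 5 &nbsp; *Worst Case Bias of Gradient Descent.* The nearest solution at margin zero, which clipped gradient descent finds, is never worse than chance on average (Theorem 3) and obeys a nearly exact tail bound (Theorem 4). These are the main results. The rule also obeys a PAC-Bayes style bound, while its guarantee can fail under an arbitrarily small mismatch between initialisation and training.

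## 2 Related Work

**Typical solutions** &nbsp; Valle-Pérez et al. (2019) and Bernstein & Yue (2021) bound the average error of solutions by their volume. Bernstein et al. (2022) extend such bounds to kernel interpolation. Chen & El Alaoui (2026) determine the error of a typical linear solution in two Gaussian data models. These works do not say what happens on general data when the volume is small. Grünwald & Langford (2007) make Bayesian classifiers fail using label noise and a specially built discrete prior. Theorem 1 uses the standard relu prior and no noise.

**Beating chance** &nbsp; Bleakley & Ramdas (2026) give a randomised kernel rule that strictly beats chance from one example per class, whenever the class distributions differ. Theorems 3 and 4 concern a rule that fits a whole training set of any size, and they control the upper tail of its error as well as the mean. They are consistent with Wolpert (1996), since no fixed advantage is promised. In the other direction, Kowalczyk & Chapelle (2005) study worse-than-chance prediction on structured finite datasets. The idea behind Theorem 2, that a few points can mislead a convex margin method, is familiar from Long & Servedio (2010) and Ben-David et al. (2012).

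**Random convex geometry** &nbsp; The closest earlier result is due to Wagner & Welzl (2001): among absolutely continuous distributions, symmetric ones maximise the probability that the convex hull of an iid sample contains the origin. For data in general position, the conic Crofton formula offers a route from that inequality to the bound of $1/2$ on the mean. The proof here is direct and needs no general position. It sums over active constraints, as in scenario optimisation (Campi & Garatti, 2023), and adds a sign symmetry. The counting argument for Theorem 4 adapts the algebraic method of Frankl (1982) and Alon & Kalai (1985).

## 3 Worst Case Bias of Architecture

### 3.1 Preliminary Notation

Let $k$ be a measurable positive semidefinite kernel with separable reproducing kernel Hilbert space $\mathcal H$. The prior $\mathbb P$ is the law of a jointly measurable Gaussian process $g$ with mean zero and covariance $k$. For an example $z=(x,y)$ with $y\in\{\pm1\}$, write $f(z):=yf(x)$ and $k_z:=y\,k(x,\cdot)$.

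The training set $S=(z_1,\dots,z_n)$ is drawn iid from a distribution $D$, independently of $g$. Let $p_+(f)$, $p_0(f)$ and $p_-(f)$ be the probabilities under $D$ that $f(z)$ is positive, zero and negative. A zero output is decided by a coin, so the population error is:

$$\varepsilon_D(f):=p_-(f)+\tfrac12p_0(f)=\tfrac12-\tfrac12\big(p_+(f)-p_-(f)\big).\tag{1}$$

The solution space $V_S$ consists of the functions with $f(z_i)>0$ for all $i$. The fraction of solutions that misclassify $z$, and the average error of solutions, are:

$$e_S(z):=\mathbb P[g(z)<0\mid g\in V_S],\qquad \varepsilon_D(V_S):=\mathbb E[\varepsilon_D(g)\mid g\in V_S].\tag{2}$$

The majority vote of solutions errs at $z$ if $e_S(z)>1/2$.

On unit vectors, an infinitely wide relu network of depth $L\ge2$ has the kernel (Lee et al., 2018):

$$k(x,x')=K(x\cdot x'),\qquad K:=\underbrace{h\circ\dots\circ h}_{L-1\text{ times}},\qquad h(s):=\frac1\pi+\frac s2+\frac1\pi\int_0^s\arcsin r\,\mathrm dr.\tag{3}$$

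So $K(1)=K'(1)=1$, and $K$ has nonnegative Taylor coefficients with $K(0)>0$ and $K'(0)>0$. The symbols $\varphi$ and $\Phi$ denote the standard normal density and distribution function.

### 3.2 The Average Solution Can Lose to a Coin

Call a distribution *clean* if it is supported on finitely many unit vectors, labelled by the sign of a linear function.

**Theorem 1** (Architecture can be worse than chance). *Fix a depth $L\ge2$ and a number $\tau>0$, and set*

$$\gamma:=\left(1+\frac{2\tau\varphi(\tau)}{\Phi(-\tau)}\right)^{-1}.$$

*There are clean distributions $D_n$ such that, with probability $1-o(1)$ over $n$ examples drawn from $D_n$,*

$$\varepsilon_{D_n}(V_S)=\tfrac12+\gamma\big(\Phi(\tau)-\tfrac12\big)+o(1),\tag{4}$$

*and the majority vote of solutions has error at least $\gamma-o(1)$.*

The proof is in Appendix A.1. At $\tau=0.65$, the limit in Equation 4 exceeds $0.592$. As $\tau\to0$, the error of the majority vote approaches one.

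For intuition, consider a linear model with weights $v\in\mathbb R^d$ and one further weight $t$. Slightly more than $2d$ random sign constraints confine $v$ to a tiny polytope, and these constraints can be arranged so that the diameter of the polytope is proportional to $t$. The volume of solutions then carries a factor $t^d$, which pushes $t$ upward. Examples of this first kind are predicted at chance whatever $t$ does. Examples of a second kind are harmed by large $t$, but each has a private weight with which to be memorised. The factor $t^d$ pays for memorising them, and their unseen counterparts suffer.

## 4 Testing the Label Ray

Gradient descent on the last layer changes the initial function $g$ by an element of $\mathcal H$. For a margin $\alpha\ge0$, consider two functions of the form $g+u$, each with the least possible norm $\|u\|$:

$$\begin{aligned}\text{label ray:}&\quad (g+u)(z_i)=\alpha\ \text{ for all }i;\\ \text{nearest solution:}&\quad (g+u)(z_i)\ge\alpha\ \text{ for all }i.\end{aligned}\tag{5}$$

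The first is a draw from the NNGP conditioned on training outputs $\alpha y$, as studied by Bernstein & Yue (2021). It is the limit of gradient descent on the square loss with targets $\alpha y$. Writing $f=g+\sum_ic_ik_{z_i}$, the update with a small step size $\lambda$ reads:

$$c_i\leftarrow c_i+\lambda\big(\alpha-f(z_i)\big).\tag{6}$$

The second is the limit when each $c_i$ is clipped below at zero after every update. This is projected gradient ascent on the dual problem, known as the AdaTron (Anlauf & Biehl, 1989).

**Theorem 2** (Every positive margin can fail). *Fix a depth $L\ge2$ and any positive sequence $\alpha_n$. There are clean distributions $D_n$ such that, with probability $1-o(1)$, both functions in Equation 5 have population error at least $1-n^{-1/2}$, simultaneously for all $\alpha\ge\alpha_n$.*

The proof is in Appendix A.2. Fitting two close inputs of opposite label to a fixed margin requires a steep slope, and this slope overwhelms every other prediction.

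The one remaining choice is $\alpha=0$. There the label ray gives a centred Gaussian process, whose expected error is exactly $1/2$. The nearest solution does better.

## 5 Worst Case Bias of Gradient Descent

From now on, $f_S$ denotes the nearest solution at $\alpha=0$. It is the projection of the initialisation onto the closure of the solution orthant, or more precisely onto the cone $\{f(z_i)\ge0\text{ for all }i\}$. It exists even for singular kernels and contradictory labels, since zero outputs are always feasible. Probabilities below are over both $g$ and $S$.

### 5.1 An Exact Formula for the Advantage over Chance

For a finite list of examples $A$, let $P_Ag$ be the unique element of $\operatorname{span}\{k_z:z\in A\}$ that agrees with $g$ on $A$. It exists almost surely. Define the residual $r_A:=g-P_Ag$. Call $A$ *admissible* if $-P_Ag$ is a nonnegative combination of $\{k_z:z\in A\}$. The empty list is admissible.

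**Theorem 3** (Never worse than chance). *Let $A_m$ denote $m$ iid examples, and abbreviate $p_\pm=p_\pm(r_{A_m})$. For every kernel, every distribution $D$ and every $n\ge1$,*

$$\frac12-\mathbb E\,\varepsilon_D(f_S)=\frac14\sum_{m=0}^{n-1}\binom nm\,\mathbb E\Big[\mathbb I[A_m\text{ admissible}]\,(p_+-p_-)\big(p_+^{\,n-m}-p_-^{\,n-m}\big)\Big]\ \ge\ 0.\tag{7}$$

*For the relu kernel of any depth $L\ge2$, the inequality is strict unless $\mathbb E[y\mid x]=0$ almost surely.*

The proof is in Appendix A.3. The idea is that, given the examples on which $f_S$ vanishes, the functions $r$ and $-r$ are equally likely candidates. The remaining examples then act as a holdout set, which the more accurate sign is more likely to pass.

The same reasoning applies to the average solution only if training sets are weighted by their volume. Indeed, $\mathbb E_S\big[\mathbb P[V_S]\,(\tfrac12-\varepsilon_D(V_S))\big]$ is exactly the $m=0$ term of Equation 7. Theorem 1 shows that this weight cannot be removed.

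### 5.2 A Sharp Tail Bound

A mean of $1/2$ would still permit the rule to be wrong everywhere half of the time. The next result excludes this.

**Theorem 4** (Rarely worse than chance). *For every kernel, every distribution $D$, every $n\ge1$ and every $0<\Delta\le1/2$,*

$$\Pr\big[\varepsilon_D(f_S)\ge\tfrac12+\Delta\big]\le(1-2\Delta)^n.\tag{8}$$

*For each $\Delta$, some kernel and distribution attain $\frac12(1-2\Delta)^n$ for all $n$.*

The proof is in Appendix A.4. In particular, with probability at least $1-\delta$,

$$\varepsilon_D(f_S)\le\frac12+\frac{\ln(1/\delta)}{2n}.\tag{9}$$

There is no complexity term, and the excess has order $1/n$. Since the kernel is arbitrary, Theorems 3 and 4 also cover finite width networks whose last layer is initialised iid Gaussian and trained alone: simply condition on the hidden layers.

### 5.3 Diagnosis: Two Matched Biases

Guessing at random is also never worse than chance. What distinguishes $f_S$ is that it learns whenever the PAC-Bayes complexity $\mathcal C_0(S):=\ln(1/\mathbb P[V_S])$ of Bernstein & Yue (2021) is small compared to $n$. This follows from standard tools.

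**Proposition 1** (The nearest solution learns). *If $S'$ is an iid sample of size $n+1$, then*

$$\mathbb E\,p_-(f_S)\le\frac{2\,\mathbb E\,\mathcal C_0(S')}{n+1}.\tag{10}$$

Zero outputs cause no difficulty for relu networks of depth $L\ge3$ on atomless inputs. Every Taylor coefficient of $K$ is then positive, so distinct inputs have a nonsingular Gram matrix. Hence $p_0(f_S)=0$ almost surely, and Inequality 10 bounds the expected error itself. The nearest solution is also continuous in $\alpha$. So for fixed $n$ and fixed $D$ with informative labels, all small enough $\alpha>0$ give zero train error and expected test error strictly below $1/2$. By Theorem 2, no positive margin is safe for all distributions at once.

The guarantee uses one kernel twice: the architecture draws $g$ from $k$, and gradient descent measures distance by $k$. This agreement is needed.

**Proposition 2** (The biases must match). *Fix any positive $c\ne1$. There is a linear model, initialised with independent centred Gaussian weights of standard deviations $1$ and $c$, and a noiseless distribution, for which the Euclidean nearest solution at margin zero has expected error above $1/2$ at $n=1$.*

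Both propositions are proved in Appendix A.5.

## 6 Discussion and Conclusion

That typical solutions beat chance on MNIST is a real finding about the data, since Theorem 1 shows that it could have gone the other way. The same is true of the benefit of margin. What holds for all data is a property of the two biases combined: random initialisation supplies a sign symmetry, and the smallest correction to that initialisation breaks the symmetry in the right direction.

The results have limits. The distributions in Theorems 1 and 2 depend on $n$, as does their input dimension. Theorems 3 and 4 do not cover the training of all layers from a standard initialisation, where the tangent kernel differs from the NNGP kernel. Finally, the exact worst case error of the average solution is not determined here. It lies between $0.592$ and $1$, and it would be interesting to know whether it is less than one.

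## References

- N. Alon and G. Kalai. A simple proof of the upper bound theorem. *European J. Combinatorics*, 1985.
- D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 2014.
- J. Anlauf and M. Biehl. The AdaTron: an adaptive perceptron algorithm. *Europhysics Letters*, 1989.
- S. Ben-David, D. Loker, N. Srebro and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*, 2012.
- J. Bernstein and Y. Yue. On the implicit biases of architecture & gradient descent. Preprint, 2021.
- J. Bernstein, A. Farhang and Y. Yue. Kernel interpolation as a Bayes point machine. arXiv:2110.04274, 2022.
- K. Bleakley and A. Ramdas. Extreme classification: beating chance with one training example from each class. arXiv:2609.20897, 2026.
- M. Campi and S. Garatti. Compression, generalization and learning. *JMLR*, 2023.
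- A. Chen and A. El Alaoui. How abundant are good interpolators? arXiv:2606.06469, 2026.
- P. Frankl. An extremal problem for two families of sets. *European J. Combinatorics*, 1982.
- P. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning*, 2007.
- A. Kowalczyk and O. Chapelle. An analysis of the anti-learning phenomenon for the class symmetric polyhedron. *ALT*, 2005.
- J. Lee et al. Deep neural networks as Gaussian processes. *ICLR*, 2018.
- P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 2010.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
- G. Valle-Pérez, C. Camargo and A. Louis. Deep learning generalizes because the parameter–function map is biased towards simple functions. *ICLR*, 2019.
- U. Wagner and E. Welzl. A continuous analogue of the upper bound theorem. *Discrete & Computational Geometry*, 2001.
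- J. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 1962.
- D. Wolpert. The lack of a priori distinctions between learning algorithms. *Neural Computation*, 1996.

## Appendix A &nbsp; Proofs

### A.1 Entropy against Accuracy

The first lemma shows that a relu NNGP can imitate any Gaussian linear model.

**Lemma 1** (Embedding). *Let $F$ be a finite set of unit vectors in $\mathbb R^q$, and let $o,e\in\mathbb R^{q+2}$ be orthonormal and orthogonal to $\mathbb R^q$. Define inputs*

$$x_\phi:=\cos\theta\,o+\sin\theta\,\phi\quad(\phi\in F),\qquad x_\pm:=\cos\omega\,o\pm\sin\omega\,e.\tag{11}$$

*Condition the relu NNGP on $g(x_+)>0>g(x_-)$. As $\omega\downarrow0$ and then $\theta\downarrow0$, the joint law of the signs of $g(x_\phi)$ converges to that of the signs of $w\cdot\phi$, where $w\sim\mathcal N(0,I_q)$.*

*Proof.* Let $A$ and $B$ be the half sum and half difference of $g(x_+)$ and $g(x_-)$. The conditioning event is $|A|<B$. The variable $B$ is uncorrelated with $A$ and with every $g(x_\phi)$. As $\omega\downarrow0$, its standard deviation $\sigma_B>0$ tends to zero, while $\operatorname{Var}A\to1$. The conditioning event thus has probability of order $\sigma_B$, whereas $\Pr[B>\delta]=o(\sigma_B)$ for fixed $\delta>0$. So conditionally, $A\to0$ in probability.

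Regress each $g(x_\phi)$ on $A$. The coefficients are bounded, and the residuals are independent of $(A,B)$. Therefore the conditional law of $(g(x_\phi))_\phi$ tends to a centred Gaussian with covariance

$$K\big(1-\sin^2\theta\,(1-\phi\cdot\phi')\big)-K(\cos\theta)^2=\theta^2\,\phi\cdot\phi'+o(\theta^2),$$

by $K(1)=K'(1)=1$. After division by $\theta$, the law tends to that of $(w\cdot\phi)_\phi$. Each limiting coordinate is almost surely nonzero, so the signs converge in law too. □

The proof also uses the formula of Wendel (1962). Take $m\ge d$ vectors in $\mathbb R^d$, any $d$ of which are linearly independent, and give them independent fair signs. They lie in a common open halfspace bounded by a hyperplane through the origin with probability $\Pr[\operatorname{Bin}(m-1,\frac12)\le d-1]$.

*Proof of Theorem 1.*

**The distribution.** Take $n$ large. Put $\beta:=1-\gamma$, $d:=\lfloor\beta n/2\rfloor$, $\eta:=n^{-1/3}$ and $M:=n^3$. Fix $a_1,\dots,a_M\in\mathbb R^d$, any $d$ of which are linearly independent. Consider a linear model with standard Gaussian weights $w=(v,t,\xi)\in\mathbb R^d\times\mathbb R\times\mathbb R^M$ and three kinds of example:

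| Kind | Output | Mass |
|---|---|---|
| filler | $\pm\,v\cdot a_j$ | $\beta-\eta$ |
| wall | $\pm\,v\cdot a_j+\kappa t$ | $2\eta$ |
| victim | $\xi_j-t$ | $\gamma-2\eta$ |

The index $j\le M$ and the sign are uniform, and $\kappa>0$ is chosen later. Normalise these feature vectors, place them at the inputs $x_\phi$ of Equation 11, and label them all $+1$. Give the two *anchors* $x_\pm$ labels $\pm1$ and mass $\eta/2$ each. This defines $D_n$. It is clean, since its labels are the signs of $x\cdot(e+\frac12\tan\omega\;o)$.

**A typical sample.** Let $\mathcal G$ be the event that:

1. both anchors are sampled, and all sampled indices $j$ are distinct;
2. the count of each kind is within $n^{3/5}$ of its mean;
3. the signed vectors $\pm a_j$ of the fillers lie in an open halfspace;
4. those of the fillers and walls together do not.

The first two conditions have probability $1-o(1)$. Under them, there are at most $2d-n^{2/3}/2$ fillers, and at least $2d+n^{2/3}/2$ fillers and walls. Wendel's formula then gives $\Pr[\mathcal G]\to1$. The event $\mathcal G$ does not involve $\kappa$, $\theta$ or $\omega$.

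**The linear posterior.** Fix a sample in $\mathcal G$ and ignore its anchors. Write $b_i$ for the sampled vectors $\pm a_j$, and define

$$Q:=\{v:\ v\cdot b_i>0\text{ for fillers},\ \ v\cdot b_i>-1\text{ for walls}\}.$$

This open polyhedron is nonempty by condition 3. It is also bounded. Otherwise some $v\neq0$ would have $v\cdot b_i\ge0$ for all fillers and walls. Equality would hold for at most $d-1$ vectors, which are linearly independent. A small perturbation of $v$ would make every inequality strict, against condition 4.

Condition 4 also excludes solutions with $t\le0$. For $t>0$, the fillers and walls are fitted exactly when $v\in\kappa tQ$. If there are $n_v$ sampled victims, the posterior density of $t$ is therefore proportional to

$$\varphi(t)\,\Phi(-t)^{n_v}\,t^d\int_Q\mathrm e^{-\kappa^2t^2\|v\|^2/2}\,\mathrm dv\qquad(t>0).$$

As $\kappa\downarrow0$, the integral increases to the volume of $Q$. So the posterior converges in total variation to the density $\pi_n(t)\propto\varphi(t)\Phi(-t)^{n_v}t^d$. This density is log-concave, and uniformly over $\mathcal G$,

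$$\frac1n(\ln\pi_n)'(t)\longrightarrow\frac{\beta}{2t}-\gamma\,\frac{\varphi(t)}{\Phi(-t)}.$$

The limit is strictly decreasing, and it vanishes at $t=\tau$ by the definition of $\gamma$. For any small $\delta>0$, there is thus a $c>0$ such that, for large $n$, the slope of $\ln\pi_n$ exceeds $cn$ below $\tau-\delta$ and is less than $-cn$ above $\tau+\delta$. Hence $\pi_n$ concentrates at $\tau$.

An unsampled victim is misclassified with posterior probability $\mathbb E\,\Phi(t)$, which is $\Phi(\tau)+o(1)$ under $\pi_n$. The fillers with outputs $v\cdot a_j$ and $-v\cdot a_j$ have error probabilities summing to one, so the average error on fillers is exactly $1/2$.

**Choosing the parameters.** For fixed $n$, there are finitely many samples in $\mathcal G$ and finitely many test points. Choose $\kappa$ so that all the total variation errors above are below $1/n$. Each sample in $\mathcal G$ has positive solution volume in the linear model. By Lemma 1, one may therefore choose $\theta$, and then $\omega$, so that every relu value $e_S(z)$ at a non-anchor is within $1/n$ of its linear counterpart.

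Walls, anchors and sampled victims have total mass $o(1)$. So on $\mathcal G$ the average error is $\beta/2+\gamma\Phi(\tau)+o(1)$, which is Equation 4. Since $\Phi(\tau)>1/2$, the majority vote errs on every unsampled victim once $n$ is large. □

### A.2 Steep Slopes

*Proof of Theorem 2.* Put $\eta:=n^{-1/2}$ and $M:=\lceil2n/\eta\rceil$. Let $o,e,e_1,\dots,e_M$ be orthonormal. Give the anchors $x_\pm$ of Equation 11 labels $\pm1$ and mass $\eta/4$ each. Spread the remaining mass evenly over the inputs $x_j:=(e+e_j)/\sqrt2$, all labelled $-1$. The inputs are linearly independent, so the distribution is clean and, as $K'(0)>0$, its Gram matrix is nonsingular.

Both anchors are sampled with probability $1-o(1)$. The unsampled $x_j$ have mass at least $1-\eta$, so it suffices to show that they are all misclassified.

Write $k_\pm:=k(x_\pm,\cdot)$ and $k_j:=k(x_j,\cdot)$. All $k_j$ have the same projection onto the span of $k_+$ and $k_-$, namely

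$$\psi=a\,\frac{k_++k_-}2+b\,\frac{k_+-k_-}2,\qquad\|\psi\|\le1.$$

The two displayed directions are orthogonal. As $\omega\downarrow0$, one finds $a\to K(0)$ and

$$b=\frac{K(\sin\omega/\sqrt2)-K(-\sin\omega/\sqrt2)}{1-K(\cos2\omega)}\sim\frac{K'(0)}{\sqrt2\,\omega}\to\infty.$$

The residuals satisfy $\langle k_i-\psi,k_j-\psi\rangle=s+\sigma\,\mathbb I[i=j]$, where $\sigma:=1-K(\frac12)>0$ and $s:=K(\frac12)-\|\psi\|^2\le1$. These numbers do not depend on $M$, and the matrix is positive semidefinite for every $M$. Thus $s\ge0$.

Let $f=g+u$ be either function in Equation 5. By the Karush–Kuhn–Tucker (KKT) conditions,

$$u=c_+k_++c_-k_-+\sum_{j\in T}c_jk_j,$$

where $T$ is the set of sampled indices with $f(x_j)=-\alpha$. At every unsampled $x_j$, the function $u$ takes the same value $u_*:=\langle u,\psi\rangle+s\sum_{j\in T}c_j$. For $j\in T$, it takes the value $u_*+\sigma c_j=-\alpha-g(x_j)$. Eliminating the $c_j$ gives

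$$\Big(1+\frac{|T|s}\sigma\Big)u_*=\langle u,\psi\rangle-\frac s\sigma\sum_{j\in T}\big(\alpha+g(x_j)\big).\tag{12}$$

Take $\omega$ small enough that $b\ge|a|$. Since $f(x_+)\ge\alpha$ and $f(x_-)\le-\alpha$,

$$\langle u,\psi\rangle\ge b\alpha-\zeta,\qquad\zeta:=\tfrac{b+a}2\,g(x_+)-\tfrac{b-a}2\,g(x_-).$$

The centred Gaussian $\zeta$ has variance $\|\psi\|^2\le1$. So with probability $1-o(1)$, uniformly in $\omega$, both $|\zeta|$ and all $|g(x_j)|$ are at most $n$. The right side of Equation 12 is then at least $(b-n/\sigma)\alpha-n(1+n/\sigma)$.

Choose $\omega$ so small that this exceeds $n(1+n/\sigma)$ at $\alpha=\alpha_n$. For all $\alpha\ge\alpha_n$ it follows that $u_*>n$, and so $f(x_j)>0$ at every unsampled $x_j$. □

### A.3 Sign Symmetry on the Faces of the Orthant

**Lemma 2** (Sum over active sets). *For every bounded measurable function $\Psi$,*

$$\mathbb E\,\Psi(\varepsilon_D(f_S))=\sum_{m=0}^n\binom nm\mathbb E\Big[\mathbb I[A_m\text{ admissible}]\;p_+^{\,n-m}\,\Psi\big(\varepsilon_D(r_{A_m})\big)\Big]\tag{13}$$

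$$=\sum_{m=0}^n\binom nm\mathbb E\Big[\mathbb I[A_m\text{ admissible}]\;p_-^{\,n-m}\,\Psi\big(1-\varepsilon_D(r_{A_m})\big)\Big],\tag{14}$$

*where $p_\pm=p_\pm(r_{A_m})$ and $0^0=1$.*

*Proof.* The constraints are linear, so the KKT conditions are necessary and sufficient. They say that a feasible $u$ is optimal exactly when it is a nonnegative combination of those $k_{z_i}$ with $(g+u)(z_i)=0$.

Fix $I\subset\{1,\dots,n\}$ and put $A=(z_i)_{i\in I}$. Suppose that $\{i:f_S(z_i)=0\}=I$. Then $u$ lies in the cone generated by $\{k_z:z\in A\}$ and cancels $g$ on $A$, so $u=-P_Ag$. Thus $A$ is admissible, $f_S=r_A$, and $r_A(z_j)>0$ for all $j\notin I$. Conversely, if $A$ is admissible and $r_A(z_j)>0$ for all $j\notin I$, then $-P_Ag$ satisfies the KKT conditions, and the zero set is $I$.

Given $g$ and $A$, the other $n-|I|$ examples all satisfy $r_A(z_j)>0$ with probability $p_+(r_A)^{n-|I|}$. Summing over $I$ proves Equation 13.

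Given $A$, the function $P_Ag$ is the conditional mean of $g$ given its values on $A$. So $r_A$ is a centred Gaussian process independent of $P_Ag$. Admissibility depends only on $A$ and $P_Ag$. One may therefore replace $r_A$ by $-r_A$ inside each expectation. This exchanges $p_+$ with $p_-$ and $\varepsilon_D$ with $1-\varepsilon_D$, which proves Equation 14. □

*Proof of Theorem 3.* Take $\Psi(\varepsilon)=\frac12-\varepsilon$, use Equation 1, and average Equations 13 and 14. The terms with $m=n$ cancel, leaving Equation 7. In each remaining term, the last two factors have the same sign.

For the relu kernel, consider the term $m=0$, where the residual is $g$ itself. This term vanishes only if $p_+(g)=p_-(g)$ almost surely. Let $(x,y)$ and $(x',y')$ be independent draws from $D$. The arcsine formula for Gaussian signs gives

$$\mathbb E\big(p_+(g)-p_-(g)\big)^2=\frac2\pi\,\mathbb E\big[yy'\arcsin K(x\cdot x')\big]=\frac2\pi\sum_{j\ge0}c_j\big\|\mathbb E[y\,x^{\otimes j}]\big\|^2,$$

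where the $c_j$ are the Taylor coefficients of $\arcsin\circ K$. They sum to $\pi/2$. They are all positive, because $\arcsin$ has positive coefficients in arbitrarily high degree and $K$ has positive constant and linear terms. So the sum vanishes only if $\mathbb E[y\,q(x)]=0$ for every polynomial $q$. By the Stone–Weierstrass theorem, this forces $\mathbb E[y\mid x]=0$ almost surely. □

### A.4 Counting Faces

The next lemma is deterministic. Fix examples $z_1,\dots,z_N$ and a function $g$ that agrees on them with an element of $\mathcal H$. Identify $I\subset\{1,\dots,N\}$ with the list $(z_i)_{i\in I}$, and define

$$W_I:=\{j:r_I(z_j)<0\},\qquad Z_I:=\{j:r_I(z_j)=0\}\supset I.$$

**Lemma 3** (Few accurate faces). *For any integer $R\ge1$, at most $\binom{R+n-1}{n}$ pairs of sets $(I,J)$ satisfy:*

$$I\text{ is admissible},\qquad J\subset W_I,\qquad|I|+|J|=n,\qquad2|W_I|+|Z_I|\le R.\tag{15}$$

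*Proof.* Choose $2N$ linear forms $a_1,\dots,a_N,b_1,\dots,b_N$ on $\mathbb R^R$ such that any $R$ or fewer are linearly independent. To each pair satisfying Condition 15, attach the polynomial

$$F_{I,J}:=\prod_{i\in I}a_i\prod_{j\in J}b_j.$$

Homogeneous polynomials of degree $n$ on $\mathbb R^R$ form a space of dimension $\binom{R+n-1}n$. It thus suffices to show that the $F_{I,J}$ are linearly independent.

Suppose they satisfy a nontrivial linear relation. Among the pairs with nonzero coefficient, choose $(I,J)$ to minimise $\|P_Ig\|$. Restrict the relation to the subspace

$$U:=\{a_j=0\text{ for all }j\in W_I\}.$$

This kills every term $(I',J')$ for which $I'$ meets $W_I$.

Consider a term with nonzero coefficient and $I'\cap W_I=\emptyset$. Then $-P_Ig$ is feasible for the nearest solution problem with training set $I'$. Since $I'$ is admissible, the unique optimum of that problem is $-P_{I'}g$. But $\|P_Ig\|\le\|P_{I'}g\|$ by the choice of $I$, so $P_{I'}g=P_Ig$. Hence $r_{I'}=r_I$, which gives $I'\subset Z_I$ and $J'\subset W_I$.

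The forms $a_j$ for $j\in W_I\cup Z_I$, together with $b_j$ for $j\in W_I$, number $2|W_I|+|Z_I|\le R$. So they are linearly independent. It follows that the $a_j$ for $j\in Z_I$ and the $b_j$ for $j\in W_I$ remain linearly independent on $U$. The surviving terms are distinct monomials in these forms, so all of their coefficients vanish. But $(I,J)$ is among them, which is a contradiction. □

*Proof of Theorem 4.* Put $\rho:=1-2\Delta$. The inequality $1-\varepsilon_D(r)\ge\frac12+\Delta$ is equivalent to $2p_-(r)+p_0(r)\le\rho$. So Equation 14 gives

$$\Pr\big[\varepsilon_D(f_S)\ge\tfrac12+\Delta\big]=\sum_{m=0}^n\binom nmq_m,$$

where

$$q_m:=\mathbb E\Big[\mathbb I[A_m\text{ admissible}]\;\mathbb I[2p_-+p_0\le\rho]\;p_-^{\,n-m}\Big].$$

Fix $\eta>0$, and apply Lemma 3 to $N$ iid examples with $R=\lceil(\rho+\eta)N\rceil$. There are $\binom Nn\binom nm$ disjoint pairs with $|I|=m$ and $|J|=n-m$. By exchangeability, each satisfies Condition 15 with the same probability $q_{m,N}$.

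Fix one such pair. Given $g$ and the examples in $I$, the event $J\subset W_I$ has probability $p_-(r_I)^{n-m}$. The strong law of large numbers gives

$$\frac{2|W_I|+|Z_I|}N\longrightarrow2p_-(r_I)+p_0(r_I)\quad\text{almost surely}.$$

By Fatou's lemma, $\liminf_Nq_{m,N}\ge q_m$. Taking expectations in Lemma 3 and dividing by $\binom Nn$ now yields

$$\sum_{m=0}^n\binom nmq_m\le\lim_{N\to\infty}\binom{R+n-1}n\Big/\binom Nn=(\rho+\eta)^n.$$

Letting $\eta\downarrow0$ proves Inequality 8.

For sharpness, take two inputs with the identity kernel. The first has mass $2\Delta$ and label $+1$. The second has mass $1-2\Delta$ and a coin flip label. The error reaches $\frac12+\Delta$ exactly when $f_S$ is negative at the first input. This happens exactly when that input is unsampled and $g$ is negative there, which has probability $\frac12(1-2\Delta)^n$. □

### A.5 Learning and Mismatch

*Proof of Proposition 1.* Fix $S'$ and write $f_{S'}=g+u$. Let $I$ be its zero set on $S'$, and let $d_I:=\dim\operatorname{span}\{k_{z_i}:i\in I\}$. By Carathéodory's theorem, $u$ is a nonnegative combination of at most $d_I$ of these vectors. Deleting any other example preserves the KKT conditions, and hence the solution. So at most $d_I$ leave-one-out predictions are strictly wrong, and exchangeability gives $(n+1)\,\mathbb E\,p_-(f_S)\le\mathbb E\,d_I$.

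By the proof of Lemma 2, the event that the zero set equals a given $I$ depends only on $r_I$ and the direction of $P_Ig$. These are independent of $\|P_Ig\|^2$, which is chi-squared with $d_I$ degrees of freedom. Thus $\mathbb E_g\,d_I=\mathbb E_g\|u\|^2$, which is the statistical dimension identity of Amelunxen et al. (2014).

Finally, $\|u\|$ is the distance from the standard Gaussian vector $P_{S'}g$ to a cone of Gaussian measure at least $\mathbb P[V_{S'}]$. The inequality of Talagrand (1996) states that $W_2^2(\nu,\mu)\le2\,\mathrm{KL}(\nu\|\mu)$ for a standard Gaussian $\mu$, where $W_2$ is the quadratic Wasserstein distance. If the cone has positive measure, take $\nu$ to be $\mu$ conditioned on it. This gives $\mathbb E_g\|u\|^2\le2\,\mathcal C_0(S')$, which is trivial otherwise. Averaging over $S'$ completes the proof. □

*Proof of Proposition 2.* Take $2M$ equally likely examples, all labelled $+1$, with features $e_j+\sqrt\eta\,t_je_0$. For half of them, set $t_j=1$ and give the $j$th weight standard deviation $s_j=1$. For the rest, set $t_j=-1$ and $s_j=c$. The weight on $e_0$ has standard deviation one.

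Train on example $i$ and test on $j\ne i$. Let $G_i$ and $G_j$ be the initial outputs. The trained output at $j$ is

$$G_j+\frac{\eta\,t_it_j}{1+\eta}\max(-G_i,0).$$

Given $G_i$, the variable $G_j$ is Gaussian with mean $O(\eta)\,G_i$ and variance $s_j^2+O(\eta)$. Expand $\Phi$ about zero, and use $\mathbb E\,G_i=0$ and $\mathbb E\max(-G_i,0)\to s_i/\sqrt{2\pi}$. As $\eta\downarrow0$, the probability of a correct prediction is

$$\frac12+\frac{\eta\,t_it_j}{2\pi}\,\frac{s_i}{s_j}+o(\eta).$$

The average over the four equally likely pairs of types is

$$\frac12-\frac{\eta\,(1-c)^2}{8\pi c}+o(\eta),$$

which is below $1/2$ for small $\eta$. Fix such an $\eta$. The event $i=j$ has probability $1/(2M)$, so the expected error exceeds $1/2$ once $M$ is large. □
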